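# A characterization of attainable limits for split variational inequality problems on bounded sets in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study split variational inequality problems with a monotone Lipschitz operator and an infinite family of nonexpansive mappings, on a bounded closed convex subset of a separable Hilbert space. The minimum-norm solution is known to be the strong limit of an extragradient method. We determine what else a method can guarantee about its limit. A requirement that depends only on the solution set can be met by a strongly convergent method, on all solvable problems, if and only if it has a selection that is norm continuous along decreasing sequences of closed convex sets. The analogous statement holds for weak convergence. The only restriction on a method is that each iterate depends arbitrarily little on the far tail of the family. We then treat hierarchical problems whose outer operator is either bounded and monotone, or continuously differentiable with a weakly closed solution set. A weakly convergent method exists exactly when this operator is strictly pseudomonotone on the segments that avoid its own solutions. A strongly convergent one exists exactly when a condition of Kadec–Klee type holds as well. In the monotone case, one explicit extragradient method succeeds whenever any method does.

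**Keywords:** split variational inequality problem; nonexpansive mapping; strong convergence; selection; hierarchical variational inequality

**Mathematics Subject Classification:** Primary 47H09, 47J25, 49J40

## 1. Introduction

Variational inequalities go back to Stampacchia [1] and give a common language for optimality and equilibrium conditions. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$. Given $\mathcal A:\mathcal H_1\to\mathcal H_1$, one seeks $x\in C$ with

$$\langle \mathcal Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

The solution set is denoted by $VI(\mathcal A,C)$. When $\mathcal A$ is monotone and Lipschitz continuous, the standard solver is Korpelevich's extragradient method [2].

Censor, Gibali and Reich [3] coupled (1.1) with a problem in a second Hilbert space $\mathcal H_2$ through a bounded linear operator $\mathcal B$. Tian and Jiang [4] obtained weak convergence when the second problem is a fixed point problem. Sun, Lu, Jin and Peng [5] passed to infinitely many nonexpansive mappings $\mathcal T_i$ and looked for a point of

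$$\Omega=\Big\{x\in VI(\mathcal A,C):\ \mathcal Bx\in\bigcap_{i=1}^\infty \mathrm{Fix}(\mathcal T_i)\Big\}. \tag{1.2}$$

Their method uses the $W$-mapping $\mathcal W_n$ built from $\mathcal T_1,\dots,\mathcal T_n$.

**Algorithm 1.1** ([5])**.** *Given $x_n$, set*

$$\begin{aligned}y_n&=x_n-\tau_n\mathcal B^*(I-\mathcal W_n)\mathcal Bx_n,\\ z_n&=\mathcal P_C(y_n-\varsigma_n\mathcal Ay_n),\\ x_{n+1}&=\mathcal P_C\big((1-\alpha_n)(y_n-\varsigma_n\mathcal Az_n)\big).\end{aligned}$$

For suitable parameters, they showed that $x_n$ converges strongly to the minimum-norm point of $\Omega$ whenever $\Omega\ne\emptyset$.

Many theorems have this form: the iterates converge strongly on every solvable problem, and the limit occupies a specified position in the solution set. For Halpern, Haugazeau and shrinking projection methods, the limit is the solution nearest to a given point [6–9]. For viscosity and hybrid steepest descent methods [10, 11], it solves the hierarchical problem

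$$x\in VI(\mathcal F,\Omega), \tag{1.3}$$

where $\mathcal F$ is strongly monotone and Lipschitz continuous. For merely monotone $\mathcal F$, recent work gives gap estimates [12, 13], while convergence of the whole sequence is obtained under extra conditions on the lower-level problem, as in [14]. These are sufficient conditions for particular schemes. They do not say which restrictions belong to the scheme and which belong to the problem.

Here we ask **which theorems of this form hold for some method**. We assume that $\mathcal H_1$ is separable and $C$ is bounded. A method may be any rule in which each iterate depends arbitrarily little on the $\mathcal T_i$ of sufficiently large index. It must work on all solvable problems (1.2). Our results are as follows.

1. Let $\mathcal M(K)\subset K$ be an arbitrary set of acceptable answers for each possible solution set $K$. Some method always converges strongly (weakly) to a point of $\mathcal M(\Omega)$ if and only if $\mathcal M$ has a selection that is strongly (weakly) continuous along decreasing sequences of sets (Theorem 3.1). In particular, the limit can always be made to depend on $\Omega$ alone. The same characterization holds for the ordinary problem (1.1) with finite-precision evaluations (Corollary 3.1).
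2. Let $\mathcal F$ be bounded and monotone, or of class $C^1$ with $VI(\mathcal F,C)$ weakly closed. We give explicit necessary and sufficient conditions on $\mathcal F$ for (1.3) to admit a weakly, or a strongly, convergent method (Theorem 3.2). In the smooth case no monotonicity is assumed: a form of pseudomonotonicity follows from the existence of a convergent method.
3. For bounded monotone $\mathcal F$, possibly discontinuous, one regularized extragradient method solves (1.3) on all problems whenever any method does (Theorem 3.3).
4. In infinite dimensions, when $C$ has interior, a closed-valued requirement that is invariant under isometries can be met with strong convergence only if it is vacuous on small compact solution sets (Theorem 3.4). This explains why strong convergence theorems involve outside data such as an anchor or a viscosity mapping.

The paper [5] ends by asking how monotonicity and Lipschitz continuity can be weakened. With $\mathcal A=0$, Theorem 3.2 settles the corresponding question, within its two classes of operators, for a variational inequality posed over the split constraint set. We do not weaken the assumptions on $\mathcal A$ in (1.2).

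Several ideas come from earlier work. The proof of Theorem 3.1 adapts the locking sequences of Blum and Blum [15] and their canonical choice by Fulk [16]. It is also related to Saint Raymond's section technique [17]. Algorithm 3.1 is a shrinking scheme in the spirit of [8]. The sufficiency arguments in Theorems 3.2 and 3.3 follow classical regularization theory [18–20]. The role of the Kadec–Klee property in the continuity of best approximations is known [21], and the curvature computation in Theorem 3.2 is related to [22]. Computability barriers for fixed points and convex programs appear in [23, 24]. To our knowledge, the equivalences proved here, whose necessity parts apply to all methods and assume no rate or stopping rule, are new.

Section 2 collects definitions and lemmas. Section 3 contains the algorithms and the main theorems. Section 4 gives examples, and Section 5 concludes.

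## 2. Preliminaries

Throughout, $\mathcal H_1$ is a separable real Hilbert space and $C\subset\mathcal H_1$ is nonempty, bounded, closed and convex, with diameter $D$. Let $\mathcal K$ be the family of nonempty closed convex subsets of $C$. We write $E_m\downarrow E$ if $E_1\supset E_2\supset\cdots$ and $\bigcap_mE_m=E$. For weakly compact sets $E_m\downarrow E$ and a weakly closed set $S$,

$$E\cap S=\emptyset\quad\Longrightarrow\quad E_m\cap S=\emptyset\ \text{ for all large }m. \tag{2.1}$$

Fix an orthonormal basis $\{e_i\}$ and put $\|x\|_w=(\sum_i4^{-i}\langle x,e_i\rangle^2)^{1/2}$. A bounded sequence converges weakly if and only if it converges in $\|\cdot\|_w$.

**Definition 2.1.** *A criterion is a map $\mathcal M$ assigning a subset $\mathcal M(K)\subset K$ to each $K\in\mathcal K$. A selection of $\mathcal M$ is a map $s$ with $s(K)\in\mathcal M(K)$ for all $K\in\mathcal K$. It is strongly (weakly) continuous from above if $s(K_m)\to s(K)$ strongly (weakly) whenever $K_m\downarrow K$ in $\mathcal K$.*

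The basic example is $s(K)=\mathcal P_Ku$ for fixed $u$, which is well known to be strongly continuous from above [21].

**Definition 2.2.** *An operator $\mathcal F$ is monotone on $K$ if $\langle\mathcal Fa-\mathcal Fb,a-b\rangle\ge0$ for all $a,b\in K$. It is pseudomonotone on $K$ if, for $a,b\in K$, the inequality $\langle\mathcal Fa,b-a\rangle\ge0$ implies $\langle\mathcal Fb,b-a\rangle\ge0$.*

To include discontinuous operators, we set

$$VI(\mathcal F,K)=\Big\{x\in K:\ \liminf_{t\downarrow0}\,\langle\mathcal F(x+t(y-x)),y-x\rangle\ge0,\ \ \forall y\in K\Big\}. \tag{2.2}$$

For continuous $\mathcal F$ this is the usual solution set. If $\mathcal F$ selects subgradients of a continuous convex function $f$, the limit is the directional derivative of $f$, and $VI(\mathcal F,K)=\operatorname{argmin}_Kf$.

The following lemma is a version of Minty's lemma.

**Lemma 2.1.** *Let $K\in\mathcal K$, and let $\mathcal F$ be monotone on $K$, or continuous and pseudomonotone on $K$. Then*

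$$VI(\mathcal F,K)=\{x\in K:\langle\mathcal Fy,y-x\rangle\ge0,\ \forall y\in K\}\in\mathcal K. \tag{2.3}$$

*If $\mathcal F-\beta I$ is monotone for some $\beta\ge0$ and $x\in VI(\mathcal F,K)$, then $\langle\mathcal Fy,y-x\rangle\ge\beta\|y-x\|^2$ for all $y\in K$.*

*Proof.* Testing the inequality in (2.3) at $x+t(y-x)$ gives (2.2). For continuous pseudomonotone $\mathcal F$, the converse follows from Definition 2.2. If $\mathcal F-\beta I$ is monotone, then

$$t\mapsto\langle\mathcal F(x+t(y-x)),y-x\rangle-\beta t\|y-x\|^2$$

is nondecreasing. This gives the converse in the monotone case, and also the last assertion.

The sets $X(y)=\{x\in K:\langle\mathcal Fy,y-x\rangle\ge0\}$ are convex and weakly compact. Suppose a convex combination $x=\sum\lambda_iy_i$ belongs to no $X(y_i)$. Pseudomonotonicity gives $\langle\mathcal Fx,x-y_i\rangle>0$ for all $i$, and averaging gives $0>0$. Hence $\mathrm{conv}\{y_i\}\subset\bigcup_iX(y_i)$ for every finite family, and $\bigcap_yX(y)\neq\emptyset$ by Fan's KKM lemma [25]. □

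Enumerate as $Q_i=\{x:\langle a_i,x\rangle\le b_i\}$, $i\ge1$, all half-spaces with $b_i$ rational and $a_i$ in a fixed countable dense subset of $\mathcal H_1\setminus\{0\}$. Put $a_0=0$ and $b_0=1$, so that $Q_0=\mathcal H_1$. For $K\in\mathcal K$, let

$$V(K)=\{i\ge0:\ \langle a_i,x\rangle<b_i\ \text{ for all }x\in K\}.$$

**Lemma 2.2.** *We have $K=\bigcap_{i\in V(K)}Q_i$. If $K\subset K'$, then $V(K')\subset V(K)$. If $K_m\downarrow K$, then the sets $V(K_m)$ increase to $V(K)$.*

*Proof.* A point outside $K$ can be strongly separated from $K$. Since $K$ is bounded, the separation survives small changes of the normal and of the level. This proves the first assertion. The second is clear. The third follows from (2.1) with $S=\{x:\langle a_i,x\rangle\ge b_i\}$. □

**Lemma 2.3.** *Let $s$ be a selection that is strongly continuous from above. Suppose that $x\in L_n\in\mathcal K$ and that $\sup_{y\in L_n}|\langle a,y-x\rangle|\to0$ for every $a\in\mathcal H_1$. Then $s(L_n)\to x$. The sets $L_n$ need not be nested.*

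*Proof.* Otherwise, after passing to a subsequence, $\|s(L_n)-x\|>\eta>0$ for all $n$. Put $V=V(\{x\})$. Then $V(L_n)\subset V$, and each $i\in V$ lies in $V(L_n)$ for all large $n$. For a finite set $J\subset V$, write $P(J)=C\cap\bigcap_{i\in J}Q_i$.

Start with $J_0=\emptyset$. Given a finite set $J_{k-1}\subset V$, choose $n$ such that $V(L_n)$ contains $J_{k-1}\cup(V\cap[0,k])$. As $m\to\infty$, we have $P(V(L_n)\cap[0,m])\downarrow L_n$. For large $m$, the set $J_k=V(L_n)\cap[0,m]$ therefore satisfies

$$J_k\supset J_{k-1}\cup(V\cap[0,k]),\qquad\|s(P(J_k))-x\|>\eta .$$

Now $P(J_k)\downarrow\{x\}$ and $s(\{x\})=x$, which contradicts continuity from above. □

**Lemma 2.4.** *One can choose a point $q(E)\in E$ in every nonempty weakly compact set $E\subset\mathcal H_1$ so that $q(E_m)\to q(E)$ strongly whenever $E_m\downarrow E$.*

*Proof.* Fix a dense sequence $\{c_i\}$ in $\mathcal H_1$. Put $E^0=E$ and $E^j=E^{j-1}\cap\overline B(c_{i_j},2^{-j})$, where $i_j=i_j(E)$ is the least index giving a nonempty intersection. Let $q(E)$ be the unique point of $\bigcap_jE^j$. If $E_m\downarrow E$, then (2.1) and induction on $j$ show that $i_j(E_m)=i_j(E)$ for all large $m$. For such $m$, we have $\|q(E_m)-q(E)\|\le2^{1-j}$. □

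**Lemma 2.5** ([26])**.** *Let $r_n\ge0$ satisfy $r_{n+1}\le(1-\gamma_n)r_n+\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\delta_n/\gamma_n\to0$. Then $r_n\to0$.*

## 3. Main results

The space $\mathcal H_1$ and the set $C$ are fixed as in Section 2. A *problem* is a collection $\Pi=(\mathcal H_2,\mathcal A,\mathcal B,\{\mathcal T_i\})$ with the following properties.

$(R_1)$ $\mathcal H_2$ is a real Hilbert space, and $\mathcal B:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

$(R_2)$ $\mathcal A:\mathcal H_1\to\mathcal H_1$ is monotone, with a Lipschitz constant $L$.

$(R_3)$ Each $\mathcal T_i:\mathcal H_2\to\mathcal H_2$, $i\ge1$, is nonexpansive.

$(R_4)$ The set $\Omega=\Omega(\Pi)$ in (1.2) is nonempty.

We call $\Pi$ a *linear system* if $\mathcal H_2=\mathcal H_1$, $\mathcal A=0$, $\mathcal B=I$, and each $\mathcal T_i$ is the projection onto one of the sets $Q_j$.

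**Definition 3.1.** *A method assigns to each problem $\Pi$ a sequence $\{x_n(\Pi)\}_{n\ge1}$ in $\mathcal H_1$, subject only to the following condition.*

$(T)$ *For all $\Pi$, $n$ and $\eta>0$, there is $m$ such that $\|x_n(\Pi')-x_n(\Pi)\|\le\eta$ for every problem $\Pi'$ that differs from $\Pi$ only in the mappings $\mathcal T_i$ with $i>m$.*

*A criterion $\mathcal M$ is strongly (weakly) attainable if there is a method such that, for every problem $\Pi$, the sequence $x_n(\Pi)$ converges strongly (weakly) to a point of $\mathcal M(\Omega(\Pi))$.*

Condition $(T)$ holds whenever each iterate is computed after consulting finitely many $\mathcal T_i$, as in Algorithm 1.1. The method may have complete knowledge of these mappings and of $C$, $\mathcal A$, $\mathcal B$ and $\mathcal M$. Its memory and computing power are unrestricted.

Define

$$\mathcal G_n=\mathcal A+\sum_{i=1}^n2^{-i}\mathcal B^*(I-\mathcal T_i)\mathcal B\quad(1\le n\le\infty),\qquad\mathcal G=\mathcal G_\infty .$$

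**Lemma 3.1.** *Each $\mathcal G_n$ is monotone and $(L+2\|\mathcal B\|^2)$-Lipschitz. For $y\in C$ and $z\in\Omega$,*

$$\|\mathcal Gy-\mathcal G_ny\|\le2^{1-n}\|\mathcal B\|^2D,\qquad\langle\mathcal G_ny,y-z\rangle\ge0. \tag{3.1}$$

*Moreover, $\Omega=VI(\mathcal G,C)\in\mathcal K$.*

*Proof.* The operator $I-\mathcal T_i$ is monotone and $2$-Lipschitz, and it vanishes at $\mathcal Bz$. This gives the convergence of the series, the first assertion and the first estimate. Expanding $\|\mathcal T_i\mathcal By-\mathcal Bz\|^2\le\|\mathcal By-\mathcal Bz\|^2$ and using $\langle\mathcal Ay,y-z\rangle\ge0$, we obtain

$$\langle\mathcal G_ny,y-z\rangle\ge\frac12\sum_{i=1}^n2^{-i}\|(I-\mathcal T_i)\mathcal By\|^2 .$$

If $y\in VI(\mathcal G,C)$, the left side is nonpositive for $n=\infty$. Hence $\mathcal By$ is fixed by every $\mathcal T_i$, so $\mathcal Gy=\mathcal Ay$ and $y\in\Omega$. The reverse inclusion holds because $\mathcal G=\mathcal A$ on $\Omega$. □

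Let $\{p_n\}$ be a sequence in $C$ in which each point of some countable dense subset of $C$ occurs infinitely often. Let $s$ be a selection of $\mathcal M$.

**Algorithm 3.1.** *Put $K_1=C$. At step $n$, take a vector $g_n$ with $\|g_n-\mathcal G_np_n\|\le1/n$, for instance $g_n=\mathcal G_np_n$, and set*

$$x_n=s(K_n),\qquad K_{n+1}=\{x\in K_n:\langle g_n,x-p_n\rangle\le D/n\}. \tag{3.2}$$

**Theorem 3.1.** *Let $\mathcal H_1$ be separable and $C$ bounded. For an arbitrary criterion $\mathcal M$, the following statements are equivalent.*

*(a) $\mathcal M$ is strongly attainable.*

*(b) $\mathcal M$ is strongly attainable on the subclass of linear systems.*

*(c) $\mathcal M$ has a selection $s$ that is strongly continuous from above.*

*In that case, Algorithm 3.1 with this selection converges strongly to $s(\Omega)$ on every problem. The theorem remains true with "weakly" in place of "strongly" throughout.*

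*Proof.* Assume (c). By (3.1), $\Omega\subset K_n$ for all $n$. Let $x\in\bigcap_nK_n$. Passing to the limit along the indices with $p_n=p$ gives $\langle\mathcal Gp,x-p\rangle\le0$ for a dense set of $p\in C$, and hence for all $p\in C$. Lemmas 2.1 and 3.1 give $x\in\Omega$. Thus $K_n\downarrow\Omega$, and $x_n$ converges to $s(\Omega)$ in the required sense. With $g_n=\mathcal G_np_n$ the algorithm satisfies $(T)$, so (a) holds. Clearly (a) implies (b).

Assume (b). The limit of the given method may depend on the order and the repetitions of the inequalities. We shall choose a particular list of inequalities for each $K$, so that the resulting limit is continuous from above. Let $|\cdot|$ denote $\|\cdot\|$ in the strong case and $\|\cdot\|_w$ in the weak case.

Let $\omega=(\omega_1,\omega_2,\dots)$ be a sequence of indices with $C\cap\bigcap_iQ_{\omega_i}\ne\emptyset$. Write $\Phi_n(\omega)$ for the $n$-th iterate on the linear system $\mathcal T_i=\mathcal P_{Q_{\omega_i}}$. By $(T)$, each $\Phi_n$ is continuous for the product of the discrete topologies.

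A *word* is a finite sequence $\sigma$ of indices. Its length is $l(\sigma)$, and $\sigma^*$ denotes $\sigma$ followed by infinitely many zeros. A word is *$K$-valid* if all its entries lie in $V(K)$. A nonempty word $\sigma$ is *$(K,\eta)$-locking* if it is $K$-valid and

$$|\Phi_n(\tau^*)-\Phi_{l(\sigma)}(\sigma^*)|\le\eta\quad\text{for all }n\ge l(\sigma)\text{ and all $K$-valid words $\tau$ extending }\sigma. \tag{3.3}$$

**Step 1.** *For every $\eta>0$, every $K$-valid word has a proper $(K,\eta)$-locking extension.*

Let $X$ be the space of sequences in $V(K)$ that begin with the given word. It is nonempty and completely metrizable. Each $\omega\in X$ defines a system whose solution set contains $K$, so $\Phi_n(\omega)$ converges. Hence $X$ is the union of the closed sets

$$X_m=\{\omega\in X:|\Phi_n(\omega)-\Phi_m(\omega)|\le\eta/3\ \text{ for all }n\ge m\}.$$

By Baire's theorem, there are $m$ and a proper $K$-valid extension $\sigma$ of the given word such that every $\omega\in X$ beginning with $\sigma$ lies in $X_m$. Appending zeros to $\sigma$ does not change $\sigma^*$. By the continuity of $\Phi_m$ at $\sigma^*$, we may therefore assume that $l(\sigma)\ge m$ and that $|\Phi_m(\omega)-\Phi_m(\sigma^*)|\le\eta/3$ for all such $\omega$. For $\tau$ and $n$ as in (3.3), each of the three differences

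$$\Phi_n(\tau^*)-\Phi_m(\tau^*),\qquad\Phi_m(\tau^*)-\Phi_m(\sigma^*),\qquad\Phi_m(\sigma^*)-\Phi_{l(\sigma)}(\sigma^*)$$

has norm $|\cdot|$ at most $\eta/3$. This proves (3.3).

**Step 2.** *Construction of $s$.*

Arrange all words in one sequence, independently of $K$. Let $\sigma_0(K)$ be the empty word. For $j\ge1$, let $\sigma_j(K)$ be the first word in this sequence that

(i) properly extends $\sigma_{j-1}(K)$;

(ii) contains every index in $V(K)\cap[0,j]$;

(iii) is $(K,2^{-j})$-locking.

Such a word exists: append the indices required in (ii) and apply Step 1.

The words $\sigma_j(K)$ are initial segments of one sequence $\omega_K$, whose set of entries is exactly $V(K)$. By Lemma 2.2, the corresponding system has solution set $K$. Therefore

$$s(K):=\lim_{n\to\infty}\Phi_n(\omega_K)\in\mathcal M(K).$$

Use (3.3) with $\sigma=\sigma_j(K)$ and $\tau=\sigma_k(K)$, $k\ge j$. Letting $k\to\infty$ and then $n\to\infty$ gives

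$$\big|s(K)-\Phi_{l(\sigma)}(\sigma^*)\big|\le2^{-j}\quad\text{for }\sigma=\sigma_j(K). \tag{3.4}$$

**Step 3.** *Continuity from above.*

Let $K_m\downarrow K$, and fix $j$ and a word $\sigma$. We claim that, for all large $m$, each of (ii) and (iii) holds for $K_m$ exactly when it holds for $K$. For (ii), this follows from Lemma 2.2. For (iii), we may take $\sigma$ nonempty, and the same lemma covers the three possibilities.

- If $\sigma$ is not $K$-valid, it is not $K_m$-valid for any $m$.
- If $\sigma$ is locking for $K$, it is $K_m$-valid for large $m$. It is then locking for $K_m$, since every $K_m$-valid extension is $K$-valid.
- If $\sigma$ is $K$-valid but not locking, then (3.3) fails for one finite word $\tau$. This word is $K_m$-valid for large $m$, so $\sigma$ is not locking for $K_m$.

The claim follows. Only finitely many words precede $\sigma_j(K)$, so induction on $j$ gives $\sigma_j(K_m)=\sigma_j(K)$ for all large $m$. For these $m$, (3.4) yields $|s(K_m)-s(K)|\le2^{1-j}$. Since $j$ is arbitrary and $C$ is bounded, (c) holds in both cases. □

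The characterization also applies to a single operator. A *finite-precision method* for (1.1) computes each iterate deterministically from finitely many adaptive queries $(p,\delta)\in C\times(0,\infty)$. Each query is answered by a vector within distance $\delta$ of $\mathcal Ap$. The method must succeed for all admissible answers.

**Corollary 3.1.** *Let $\mathcal H_1$ be separable and $C$ bounded. Some finite-precision method converges strongly (weakly) to a point of $\mathcal M(VI(\mathcal A,C))$ for every monotone Lipschitz $\mathcal A$ if and only if $\mathcal M$ has a selection that is strongly (weakly) continuous from above.*

*Proof.* For sufficiency, use Algorithm 3.1 with all $\mathcal T_i=I$. For necessity, run the given method on the operator $\mathcal G$ of a linear system. Answer $(p,\delta)$ by $\mathcal G_kp$, where $k\ge1$ is the least integer with $2^{1-k}D\le\delta$. Each iterate then consults finitely many $\mathcal T_i$, so Lemma 3.1 gives statement (b) of Theorem 3.1. □

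**Remark 3.1.** If every $\mathcal M(K)$ is closed and convex, randomization does not help with strong attainability. Suppose a method depends measurably on a random seed and satisfies $(T)$ for each seed. Suppose also that, on each problem, it almost surely converges strongly to a point of $\mathcal M(\Omega)$. By dominated convergence, $\mathbb E[\mathcal P_Cx_n]$ is a deterministic method that strongly attains $\mathcal M$.

We turn to the hierarchical problem (1.3). Fix $\mathcal F:C\to\mathcal H_1$, and put

$$\mathcal M_{\mathcal F}(K)=VI(\mathcal F,K),\qquad Z=VI(\mathcal F,C).$$

We consider two classes of operators.

$(F_1)$ $\mathcal F$ is monotone on $C$, and $\mu:=\sup_{x\in C}\|\mathcal Fx\|<\infty$.

$(F_2)$ $\mathcal F$ is continuously differentiable on an open set containing $C$, and $Z$ is weakly closed.

Under $(F_1)$, the set $Z$ is weakly closed by Lemma 2.1. In finite dimensions, $(F_2)$ holds for every $C^1$ operator. The following conditions will be decisive.

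$(C_1)$ If $a\ne b$, $[a,b]\subset C\setminus Z$ and $\langle\mathcal Fa,b-a\rangle\ge0$, then $\langle\mathcal Fb,b-a\rangle>0$.

$(C_2)$ If $y_n\in C$, $y_n\rightharpoonup x\in C\setminus Z$ and $\langle\mathcal Fy_n,y_n-x\rangle\le0$ for all $n$, then $y_n\to x$.

**Lemma 3.2.** *Assume $(F_1)$ and let $x\in C\setminus Z$. There are $h\in\mathcal H_1$ and $\kappa>0$ with the following property. Put $\ell=\kappa/(16\mu D)$. If $x+e\in C$ and $0\le\delta\le\ell$, then $w=x+\ell e+\delta h$ belongs to $C$, and*

$$\langle\mathcal Fw,h\rangle\le-\kappa,\qquad\langle\mathcal Fw,e\rangle\le\langle\mathcal F(x+e),e\rangle+4\mu D\delta. \tag{3.5}$$

*If $(C_2)$ also holds, then $y_n\in C$, $y_n\rightharpoonup x$ and $\limsup_n\langle\mathcal Fy_n,y_n-x\rangle\le0$ imply $y_n\to x$.*

*Proof.* By (2.3), there is $c\in C$ with $\langle\mathcal Fc,c-x\rangle=:-2\kappa<0$. Put $h=c-x$. Since $2\kappa\le\mu D$, we have $\ell\le1/32$. Thus $w$ is a convex combination of $x$, $x+e$ and $c$.

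Monotonicity at $w$ and $c$ gives

$$\langle\mathcal Fw-\mathcal Fc,h\rangle\le\langle\mathcal Fw-\mathcal Fc,w-x\rangle\le4\mu D\ell\le\kappa .$$

Monotonicity at $w$ and $x+e$ gives $(1-\ell)\langle\mathcal Fw-\mathcal F(x+e),e\rangle\le2\mu D\delta$. These inequalities prove (3.5).

For the last assertion, put

$$\varepsilon_n=\max\{0,\langle\mathcal Fy_n,y_n-x\rangle\},\qquad\delta_n=2\ell\varepsilon_n/\kappa,\qquad w_n=x+\ell(y_n-x)+\delta_nh.$$

Then $\delta_n\to0$ and $w_n\rightharpoonup x$. For large $n$, (3.5) gives

$$\langle\mathcal Fw_n,w_n-x\rangle\le\ell\varepsilon_n+(4\mu D\ell-\kappa)\delta_n\le0.$$

By $(C_2)$ we have $w_n\to x$, and so $y_n\to x$. □

**Theorem 3.2.** *Let $\mathcal H_1$ be separable and $C$ bounded, and let $\mathcal F$ satisfy $(F_1)$ or $(F_2)$.*

*(a) $\mathcal M_{\mathcal F}$ is weakly attainable if and only if $(C_1)$ holds.*

*(b) $\mathcal M_{\mathcal F}$ is strongly attainable if and only if $(C_1)$ and $(C_2)$ hold.*

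*Proof.* By Theorem 3.1, it suffices to decide when a selection continuous from above exists.

**Sufficiency.** Assume $(C_1)$. If $K\cap Z\ne\emptyset$, put $s(K)=q(K\cap Z)$, with $q$ from Lemma 2.4. This point lies in $VI(\mathcal F,K)$.

If $K\cap Z=\emptyset$, then $\mathcal F$ is pseudomonotone on $K$, and Lemma 2.1 applies. Two distinct solutions $a,b$ would give $\langle\mathcal Fy,b-a\rangle=0$ on the open segment between them, by (2.3). This contradicts $(C_1)$. So $VI(\mathcal F,K)$ consists of one point, which we call $s(K)$.

Let $K_m\downarrow K$. If $K$ meets $Z$, Lemma 2.4 gives $s(K_m)\to s(K)$. Otherwise $K_m\cap Z=\emptyset$ for large $m$, by (2.1). Every weak cluster point of $s(K_m)$ lies in $K$ and satisfies the inequalities (2.3) for $K$. Hence $s(K_m)\rightharpoonup s(K)$.

Moreover, the midpoint $y_m$ of $s(K_m)$ and $s(K)$ lies in $K_m$, and

$$\langle\mathcal Fy_m,y_m-s(K)\rangle=-\langle\mathcal Fy_m,y_m-s(K_m)\rangle\le0.$$

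Under $(C_2)$ we get $y_m\to s(K)$, and therefore $s(K_m)\to s(K)$.

**Necessity of $(C_1)$.** Let $s$ be a selection of $\mathcal M_{\mathcal F}$ that is weakly continuous from above. Suppose that $a\ne b$, $[a,b]\subset C\setminus Z$ and

$$\langle\mathcal Fa,b-a\rangle\ge0\ge\langle\mathcal Fb,b-a\rangle. \tag{3.6}$$

We construct two families that decrease to the same set and along which $s$ has different limits.

CASE I. Assume $(F_1)$. Put $x=(a+b)/2$ and $e=(b-a)/2$, and take $h,\kappa,\ell$ from Lemma 3.2. For $0<\delta\le\ell$, define

$$K=[x-\ell e,x+\ell e],\qquad w^\pm_\delta=x\pm\ell e+\delta h,\qquad K^\pm_\delta=\mathrm{conv}(K\cup\{w_\delta^\pm\}).$$

Both families decrease to $K$ as $\delta\downarrow0$. By (3.5) and (3.6), $\langle\mathcal Fw^\pm_\delta,\pm e\rangle\le4\mu D\delta$. Hence, for $y\in K$,

$$\langle\mathcal Fw_\delta^\pm,w_\delta^\pm-y\rangle\le(8\mu D\ell-\kappa)\delta<0.$$

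The left side is then negative for every $y\in K_\delta^\pm\setminus\{w_\delta^\pm\}$, so no such $y$ satisfies (2.3). It follows that $s(K_\delta^\pm)=w_\delta^\pm\to x\pm\ell e$, a contradiction.

CASE II. Assume $(F_2)$. Whenever a segment satisfies (3.6), so does one of its halves. Repeated bisection gives such segments shrinking to a point $x\in[a,b]$. With $e=b-a$, continuity yields $\langle\mathcal Fx,e\rangle=0$. Since $x\notin Z$, there is $c\in C$ such that $h=c-x$ satisfies $\langle\mathcal Fx,h\rangle<0$. In particular, $e$ and $h$ are linearly independent. Put

$$\pi(u,v)=x+ue+vh,\qquad f_1=\langle\mathcal F\circ\pi,e\rangle,\qquad f_2=\langle\mathcal F\circ\pi,h\rangle,\qquad p=-f_1/f_2 .$$

Near the origin, $f_2<0$ and $p$ is of class $C^1$.

Write $a=\pi(u_a,0)$ and $b=\pi(u_b,0)$, where $u_a\le0\le u_b$. The map $\pi$ sends $[u_a/2,u_b/2]\times[0,1/2]$ into $\mathrm{conv}\{a,b,c\}\subset C$. Taking a sufficiently short segment from the bisection and a small $\rho>0$, we obtain a rectangle $R=[u_1,u_2]\times[0,\rho]$ such that

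$$\pi(R)\subset C,\qquad f_2<0\ \text{ on }R,\qquad p(u_1,0)\ge0\ge p(u_2,0).$$

We claim that $g'=p(u,g)$ has a concave solution with $0\le g<\rho$ on a nondegenerate interval $J\subset[u_1,u_2]$. Put $k=p_u+pp_v$, so that every solution satisfies $g''=k(u,g)$.

If $k<0$ somewhere in $R$, then $k<0$ at an interior point, and a short solution through that point is concave. Otherwise $k\ge0$ on $R$, and

$$u\mapsto p(u,0)\exp\Big(\int_{u_1}^up_v(t,0)\,dt\Big)$$

is nondecreasing. It is nonnegative at $u_1$ and nonpositive at $u_2$, so it vanishes. Then $g=0$ is a solution, and the claim is proved.

Put $\Lambda=\max_R|p_v|$, and shrink $J=[t_0,t_1]$ so that $\Lambda(t_1-t_0)<1$. For small $\delta>0$, let

$$g_\delta^+(u)=g(u)+\delta(u-t_0),\qquad g_\delta^-(u)=g(u)+\delta(t_1-u),$$

$$K_\delta^\pm=\pi\big(\{(u,v):u\in J,\ 0\le v\le g_\delta^\pm(u)\}\big).$$

These sets belong to $\mathcal K$, and both families decrease to the same set as $\delta\downarrow0$. Since $f_2<0$, any point of $VI(\mathcal F,K_\delta^\pm)$ lies on the upper graph. Along the graph of $g_\delta^+$,

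$$(g_\delta^+)'-p(u,g_\delta^+)\ge\delta-\Lambda\delta(t_1-t_0)>0,$$

and hence

$$f_1+f_2\,(g_\delta^+)'=f_2\big((g_\delta^+)'-p\big)<0.$$

So the variational inequality fails at each point of this graph with $u<t_1$, when tested against nearby graph points to its right. Therefore $s(K_\delta^+)=\pi(t_1,g_\delta^+(t_1))$. Symmetrically, $s(K_\delta^-)=\pi(t_0,g_\delta^-(t_0))$. The two limits differ, which is again a contradiction.

**Necessity of $(C_2)$.** Let $s$ be strongly continuous from above. Then $(C_1)$ holds. Let $y_n$ and $x$ be as in $(C_2)$, and put $L_n=[x,y_n]$. The point $x$ has a convex weak neighborhood disjoint from $Z$. Hence, for large $n$, $L_n\cap Z=\emptyset$ and Lemma 2.1 applies to $L_n$.

Suppose that $s(L_n)\ne y_n$, and let $b$ be the midpoint of these two points. By (2.3), $\langle\mathcal Fb,y_n-b\rangle\ge0$. Then $(C_1)$ gives $\langle\mathcal Fy_n,y_n-b\rangle>0$. This is impossible, because $y_n-b$ is a positive multiple of $y_n-x$. Thus $s(L_n)=y_n$, and Lemma 2.3 gives $y_n\to x$. □

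Algorithm 3.1 evaluates a selection on increasingly complicated sets. For monotone $\mathcal F$, an explicit iteration is enough.

**Algorithm 3.2.** *Fix $x_1\in C$ and $0<\varsigma\le\frac1{2(L+2\|\mathcal B\|^2+1)}$. Put $\alpha_n=n^{-1/3}$, $\beta_n=n^{-1/2}$ and $\mathcal R_n=\mathcal G_n+\alpha_n\mathcal F+\beta_nI$. Given $x_n$, set*

$$z_n=\mathcal P_C(x_n-\varsigma\mathcal R_nx_n),\qquad x_{n+1}=\mathcal P_C(x_n-\varsigma\mathcal R_nz_n). \tag{3.7}$$

**Theorem 3.3.** *Let $\mathcal H_1$ be separable and $C$ bounded, and assume $(F_1)$. If $\mathcal M_{\mathcal F}$ is strongly (weakly) attainable by some method, then on every problem Algorithm 3.2 converges strongly (weakly) to the minimum-norm point $\hat x$ of $VI(\mathcal F,\Omega)$.*

*Proof.* By Theorem 3.2, $(C_1)$ holds, and so does $(C_2)$ in the strong case. Let $u_n\in VI(\mathcal R_n,C)$. Lemma 2.1 gives

$$\langle\mathcal R_ny,y-u_n\rangle\ge\beta_n\|y-u_n\|^2,\quad\forall y\in C. \tag{3.8}$$

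We first show that $x_n-u_n\to0$. Add (3.8) for $n$ and $n+1$ at the point $y=(u_n+u_{n+1})/2$. Together with (3.1), this yields

$$\|u_{n+1}-u_n\|\le\frac2{\beta_n}\|\mathcal R_ny-\mathcal R_{n+1}y\|=O(n^{-5/6}). \tag{3.9}$$

The projection inequality for $x_{n+1}$ gives

$$\begin{aligned}\|x_{n+1}-u_n\|^2\le{}&\|x_n-u_n\|^2-\|x_n-z_n\|^2-\|z_n-x_{n+1}\|^2\\&-2\varsigma\langle\mathcal R_nz_n,z_n-u_n\rangle+2\langle x_n-\varsigma\mathcal R_nz_n-z_n,x_{n+1}-z_n\rangle .\end{aligned}$$

By the projection inequality for $z_n$, the last term is at most

$$\varsigma^2\|\mathcal R_nx_n-\mathcal R_nz_n\|^2+\|x_{n+1}-z_n\|^2.$$

The choice of $\varsigma$ ensures that

$$\varsigma^2\|\mathcal R_nx_n-\mathcal R_nz_n\|^2\le\tfrac12\|x_n-z_n\|^2+8\varsigma^2\mu^2\alpha_n^2.$$

Using (3.8) and $\varsigma\beta_n\le1/2$, we arrive at

$$\begin{aligned}\|x_{n+1}-u_n\|^2&\le\|x_n-u_n\|^2-\tfrac12\|x_n-z_n\|^2-2\varsigma\beta_n\|z_n-u_n\|^2+8\varsigma^2\mu^2\alpha_n^2\\&\le(1-\varsigma\beta_n/2)\|x_n-u_n\|^2+8\varsigma^2\mu^2\alpha_n^2 .\end{aligned}$$

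Replacing $u_n$ by $u_{n+1}$ on the left costs at most $2D\|u_{n+1}-u_n\|$. By (3.9),

$$\|x_{n+1}-u_{n+1}\|^2\le(1-\varsigma\beta_n/2)\|x_n-u_n\|^2+O(n^{-2/3}).$$

Lemma 2.5 gives $x_n-u_n\to0$.

It remains to study $u_n$. Since $\mathcal R_ny\to\mathcal Gy$ for each $y\in C$, (3.8) shows that every weak cluster point of $u_n$ lies in $VI(\mathcal G,C)=\Omega$. Let $z\in\Omega$, $0<t<1$ and $y=u_n+t(z-u_n)$. By (3.1), $\langle\mathcal G_ny,z-u_n\rangle\le0$. Hence (3.8) implies

$$\langle\alpha_n\mathcal Fy+\beta_ny,z-u_n\rangle\ge0. \tag{3.10}$$

By monotonicity,

$$\langle\mathcal Fz,z-u_n\rangle\ge\langle\mathcal Fy,z-u_n\rangle\ge-O(\beta_n/\alpha_n).$$

Thus every weak cluster point of $u_n$ lies in $VI(\mathcal F,\Omega)$.

CASE I. Suppose that $\Omega\cap Z=\emptyset$. As in the proof of Theorem 3.2, $VI(\mathcal F,\Omega)=\{\hat x\}$, so $u_n\rightharpoonup\hat x$. Take $z=\hat x$ and $t=1/2$ in (3.10). The midpoints $y_n=(u_n+\hat x)/2$ satisfy $\limsup_n\langle\mathcal Fy_n,y_n-\hat x\rangle\le0$. Under $(C_2)$, Lemma 3.2 gives $y_n\to\hat x$, and therefore $u_n\to\hat x$.

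CASE II. Suppose that there is $a\in\Omega\cap Z$. We claim that $VI(\mathcal F,\Omega)=\Omega\cap Z$. If $b\in VI(\mathcal F,\Omega)\setminus Z$, then $\langle\mathcal Fy,b-a\rangle=0$ on the open segment from $a$ to $b$. A short piece of that segment near $b$ avoids $Z$, contrary to $(C_1)$. This proves the claim, and so $\hat x\in Z$.

Take $z=\hat x$ in (3.10). By (2.3) on $C$, we have $\langle\mathcal Fy,\hat x-u_n\rangle\le0$, and hence $\langle y,\hat x-u_n\rangle\ge0$. Letting $t\downarrow0$ gives

$$\|u_n-\hat x\|^2\le\langle\hat x,\hat x-u_n\rangle .$$

The right side has nonpositive upper limit, because $\hat x$ is the minimum-norm point of a convex set containing all weak cluster points of $u_n$. Thus $u_n\to\hat x$. □

For $\mathcal F=0$ we have $Z=C$, so $(C_1)$ and $(C_2)$ are vacuous. We recover strong convergence to the minimum-norm solution, as in [5]. That criterion refers to the origin. The last theorem shows that some outside reference is unavoidable.

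**Theorem 3.4.** *Let $\mathcal H_1$ be separable and infinite-dimensional, and let the bounded set $C$ contain a closed ball of radius $r>0$. Let $\mathcal M$ be a criterion with closed values such that $\mathcal M(JK)=J\mathcal M(K)$ whenever $J$ is a surjective affine isometry and $K,JK\in\mathcal K$. If $\mathcal M$ is strongly attainable, then $\mathcal M(K)=K$ for every compact $K\in\mathcal K$ of diameter at most $r$.*

*Proof.* Let $c$ be the center of the ball, and take $s$ from Theorem 3.1. Let $U$ be the bilateral shift of an orthonormal basis indexed by $\mathbb Z$. For $x\in K$, put $L_n=c+U^n(K-x)$. Then $c\in L_n\subset C$.

The powers $U^n$ tend to zero in the weak operator topology, and $K$ is compact. Hence $\sup_{y\in L_n}|\langle a,y-c\rangle|\to0$ for every $a$. By invariance and Lemma 2.3,

$$\mathrm{dist}(x,\mathcal M(K))=\mathrm{dist}(c,\mathcal M(L_n))\le\|c-s(L_n)\|\to0.$$

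Thus $x\in\mathcal M(K)$. □

## 4. Illustrations

The examples in this section are exact. In the first three, $C$ is the closed unit ball of $\mathcal H_1$.

**Example 4.1** (Other norms)**.** Let $N$ be an equivalent norm on $\mathcal H_1$. A solution of minimum $N$-norm is weakly attainable if and only if $N$ is strictly convex. It is strongly attainable if and only if $N$ also has the Kadec–Klee property, which means that $y_n\rightharpoonup x$ and $N(y_n)\to N(x)$ imply $y_n\to x$.

To see this, let $\mathcal F$ select subgradients of $N$. Then $(F_1)$ holds and $Z=\{0\}$. Condition $(C_1)$ says that $N$ is constant on no nondegenerate segment, which is strict convexity.

The hypotheses of $(C_2)$ give $N(y_n)\le N(x)$, and hence $N(y_n)\to N(x)$. So the Kadec–Klee property implies $(C_2)$. Conversely, assume $(C_2)$, and let $y_n\rightharpoonup x\ne0$ with $N(y_n)\to N(x)$. After scaling, $y_n\in C$. The midpoints $m_n=(x+y_n)/2$ satisfy

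$$\limsup_n\,\langle\mathcal Fm_n,m_n-x\rangle\le\limsup_n\,\big(N(y_n)-N(m_n)\big)\le0.$$

Lemma 3.2 gives $m_n\to x$, so $y_n\to x$. The case $x=0$ is trivial.

On $\ell^2$, the norm $N(x)=\max\{|x_1|,\|x\|/2\}+\|x\|_w$ is strictly convex. It fails the Kadec–Klee property along $e_1+e_n\rightharpoonup e_1$. Algorithm 3.2 therefore converges weakly to the minimum-$N$-norm solution on every problem, but no method always converges to it strongly.

**Example 4.2** (Sparse solutions)**.** In $\mathbb R^d$ with $d\ge2$, Example 4.1 shows that no method always converges to a solution of least $\ell^1$-norm. A solution with the fewest nonzero coordinates, however, is attainable.

More generally, let $S_0\subset S_1\subset\cdots$ be weakly closed sets that cover $C$. Let $j(K)$ be the least $j$ with $K\cap S_j\ne\emptyset$. If $K_m\downarrow K$, then $j(K_m)=j(K)$ for large $m$, by (2.1). Hence $s(K)=q(K\cap S_{j(K)})$ is strongly continuous from above.

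In finite dimensions, this covers sparsest solutions and matrix solutions of least rank. In any separable $\mathcal H_1$, let $f:C\to\mathbb R$ be weakly lower semicontinuous and let $\eta>0$. The choice $S_j=\{x\in C:f(x)\le\min_Cf+j\eta\}$ shows that a point of $\Omega$ with $f\le\min_\Omega f+\eta$ is strongly attainable. These statements concern convergence and make no claim about efficiency.

**Example 4.3** (Central solutions)**.** The Chebyshev center of $\Omega$ is the center of the smallest ball containing $\Omega$. In finite dimensions it is attainable, because decreasing compact sets converge in the Hausdorff metric and the center is continuous in that metric. In infinite dimensions, Theorem 3.4 shows that it is not strongly attainable.

A weaker kind of centrality is always available. With $\{p_i\}$ dense in $C$, the selection

$$s(K)=\sum_{i=1}^\infty2^{-i}\mathcal P_Kp_i$$

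is strongly continuous from above. If a continuous linear functional attains its maximum over $K$ at $s(K)$, it does so at every $\mathcal P_Kp_i$. These points are dense in $K$, so the functional is constant on $K$. Thus Algorithm 3.1 converges strongly to a solution that lies in no proper exposed face of $\Omega$.

**Example 4.4** (Boundedness is needed in Theorem 3.1)**.** Let $C=\mathcal H_1=\ell^2\times\mathbb R$. Form the sets $K_n$ as in (3.2), with $g_n=\mathcal G_np_n$ and with $0$ in place of $D/n$. The same argument gives $K_n\downarrow\Omega$.

Put $t_n=1$ if some vector among $g_1,\dots,g_n$ is nonzero and the first such vector has infinite support. Otherwise put $t_n=0$. The sequence $t_n$ is eventually constant, so the method $x_n=\mathcal P_{K_n}(0,t_n)$ always converges strongly to a solution. Let $\mathcal M(K)$ be the set of its limits on problems with solution set $K$. This criterion is strongly attainable by construction.

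Consider the following subspaces of $\ell^2$:

$$E_m=\mathrm{span}\{e_1,\dots,e_m\},\qquad E_m'=\mathrm{span}\big\{((i+1)^{-k})_{k\ge1}:1\le i\le m\big\}.$$

The union of the $E_m'$ is dense, by the identity theorem for power series. Every nonzero vector in $E_m'$ has infinite support, by the Vandermonde determinant.

Suppose that $\Omega=E^\perp\times\mathbb R$ for one of these subspaces $E$. Each $\langle g_n,\cdot\rangle$ is bounded above on $\Omega$, so $g_n\in E\times\{0\}$. Some $g_n$ is nonzero, because $K_n\downarrow\Omega$. Therefore

$$\mathcal M(E_m^\perp\times\mathbb R)=\{(0,0)\},\qquad\mathcal M((E_m')^\perp\times\mathbb R)=\{(0,1)\}.$$

Both sequences of sets decrease to $\{0\}\times\mathbb R$. Hence $\mathcal M$ has no selection that is continuous from above.

## 5. Conclusions

For problem (1.2) on a bounded set in a separable Hilbert space, a criterion can be attained by a convergent method exactly when it has a selection that is continuous from above. This gives exact conditions for hierarchical problems in the classes $(F_1)$ and $(F_2)$. In the class $(F_1)$, a regularized extragradient method achieves convergence on all problems whenever any method can.

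Two questions remain. Is there an explicit counterpart of Algorithm 3.2 for the class $(F_2)$? And what replaces Theorem 3.1 for a single operator evaluated exactly, where a method can recognize an exact solution after one query?

## Use of AI tools declaration

This article was written by an AI system.
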